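# A Short Proof of Local Superlinear Convergence of Secant Methods for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogasawara (2002) proved that rank-one and symmetric rank-two secant methods converge locally and Q-superlinearly to a nonsingular zero, provided that the scale vector satisfies an angle condition and the secant vector an approximation condition. In the rank-two case the Jacobian at the zero and the initial matrix are assumed symmetric. We give one short, self-contained proof for both kinds of update. The squared matrix error plus a multiple of a power of the point error does not increase along the iteration. This keeps the iterates near the zero, and the amount of decrease forces superlinear convergence. Apart from the two conditions, the only smoothness used is differentiability at the zero.

*Mathematics Subject Classification.* 65H10, 90C53.

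*Key words and phrases.* Secant methods, superlinear convergence, angle condition, Lyapunov function.

## §1. Introduction

Let $F$ map an open set $\Omega\subset\mathbb R^n$ into $\mathbb R^n$, and suppose that we wish to solve

$$F(x)=0. \tag{1.1}$$

Newton's method needs a new Jacobian matrix at each step. A secant method works with an approximation $B_k$ instead, and computes

$$x_{k+1}=x_k+s_k,\qquad B_ks_k=-F(x_k). \tag{1.2}$$

It then makes a low-rank correction to $B_k$ so that $B_{k+1}s_k=y_k$, where usually $y_k=F(x_{k+1})-F(x_k)$. The correction depends on a further vector $v_k$, called the scale.

The local theory of these methods is due to Broyden, Dennis and Moré [2] and to Dennis and Moré [3]. A textbook account is in [4], and general theories of least-change updates are in Dennis and Walker [5] and Martínez [8]. Ogasawara [9] replaced the norm inequality imposed on the scale in [2] by a bound on an angle. His main results, Theorems 2 and 4 of [9], give local Q-superlinear convergence for the rank-one and the symmetric rank-two updates. His proof follows the classical plan. The error of each update is expanded and estimated term by term, and an induction on the accumulated deterioration gives linear convergence. A sharper estimate, a lemma on sequences and the characterization theorem of [3] then give superlinear convergence.

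More direct arguments are known for particular updates. The closest to ours are those of Lin, Ye and Zhang [7] for Broyden's method and of Jin and Mokhtari [6] for the DFP and BFGS methods, both under a Lipschitz condition. They obtain explicit rates from the decrease of a Frobenius norm. They too estimate the terms of the update individually, control the accumulated error in a first stage, and prove superlinear convergence in a second.

Here we prove both theorems of [9] at once, with two simplifications.

First, we do not estimate the terms of the update. In suitable variables the new error is a polynomial in the data. For ideal data this polynomial is an orthogonal projection of the old error. Since polynomials are Lipschitz continuous on bounded sets, only the ideal case has to be computed.

Second, we do not track the accumulated deterioration. After a linear change of variables, and for suitable $C,t>0$, the function

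$$V(x,B)=\|B-F'(x_*)\|_{\mathrm F}^2+C\|x-x_*\|^t$$

does not increase near $(x_*,F'(x_*))$, where $x_*$ is the zero. One inequality for $V$ serves both stages of the classical proof.

The projection identity that we use is classical [2]; see also [6, Lemma 3.3]. Its use with squared norms appears in [7]. A weighted sum of a matrix error and a point error was used by Rodomanov and Nesterov [10] for greedy quasi-Newton methods. The last line of our proof is the sufficiency half of the criterion of [3], which we derive directly. No result of these papers is assumed.

Section 2 fixes the notation and the hypotheses. Section 3 contains the only lemma, and Section 4 proves the convergence theorem.

## §2. Notation, Basic Properties and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, so that $\|E\|\le\|E\|_{\mathrm F}$. For nonzero vectors $a$ and $b$, the angle $\theta(a,b)\in[0,\pi/2]$ is defined by $\cos\theta(a,b)=|a^\top b|/(\|a\|\|b\|)$.

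Let $u$ be a unit vector and $P=I-uu^\top$. Pythagoras' theorem, applied to the columns of $EP$ and to the rows of $E$, gives

$$\|PEP\|_{\mathrm F}^2\le\|EP\|_{\mathrm F}^2=\|E\|_{\mathrm F}^2-\|Eu\|^2 \tag{2.1}$$

for every $E\in\mathbb R^{n\times n}$.

For $v^\top s\ne0$, the rank-one and the symmetric rank-two corrections are

$$\Delta_1(s,y,v,B)=\frac{(y-Bs)v^\top}{v^\top s},$$

$$\Delta_2(s,y,v,B)=\frac{(y-Bs)v^\top+v(y-Bs)^\top}{v^\top s}-\frac{s^\top(y-Bs)}{(v^\top s)^2}\,vv^\top .$$

We make one assumption on $F$.

**(A)** $F$ vanishes at a point $x_*\in\Omega$ and is differentiable there, and $J:=F'(x_*)$ is nonsingular.

The vectors $v$ and $y$ are subject to the *scale condition* and the *approximation condition* of [9]. Put $\sigma=\max\{\|x-x_*\|,\|x_+-x_*\|\}$. We require a neighborhood $\mathcal D$ of $x_*$, a nonsingular matrix $M$, and constants $K_{\rm s},K_{\rm a}\ge0$ and $q,r\in(0,1]$ with the following property. For all distinct $x,x_+\in\mathcal D$, the vectors $v$ and $y$ that the method assigns to the step $s=x_+-x$ satisfy

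**(SC)** $\quad v\neq0\ $ and $\ \sin\theta(Mv,M^{-\top}s)\le K_{\rm s}\sigma^q$,

**(AC)** $\quad\|y-Js\|\le K_{\rm a}\sigma^r\|s\|$.

The vectors may also depend on the current matrix $B$. Since $(Mv)^\top M^{-\top}s=v^\top s$, these are conditions (3.9) and (3.10) of [9].

**Remark 1.** In [9] it is also assumed that $F$ is differentiable on a convex neighborhood of $x_*$ and that $F'$ is Hölder continuous at $x_*$. This is the usual way to guarantee (AC) for $y=F(x_+)-F(x)$. Once (AC) is given, we shall not need it.

## §3. Bounded Deterioration of Secant Updates

The following lemma contains all that we need to know about the two updates.

**Lemma 1.** *There is a constant $L>0$, depending only on $n$, with the following property. Let $i\in\{1,2\}$, and let $E=B-J$ satisfy $\|E\|_{\mathrm F}\le1$ and be symmetric if $i=2$. Let $s,v\ne0$ and $y$ satisfy*

$$\sin\theta(v,s)\le\beta,\qquad\|y-Js\|\le\beta\|s\|$$

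*for some $\beta\in[0,\frac12]$. Then $B_+=B+\Delta_i(s,y,v,B)$ is well-defined, and*

$$\|B_+-J\|_{\mathrm F}^2\le\|E\|_{\mathrm F}^2-\frac{\|Es\|^2}{\|s\|^2}+L\beta. \tag{3.1}$$

*Proof.* Since $\theta:=\theta(v,s)\le\pi/6$, we have $v^\top s\ne0$. Put

$$u=\frac{s}{\|s\|},\qquad w=\frac{v}{v^\top u},\qquad g=\frac{y-Js}{\|s\|}.$$

Then $\|g\|\le\beta$. Also $u^\top w=1$ and $\|w\|=1/\cos\theta$, so $\|w-u\|=\tan\theta\le2\beta$.

With $h=g-Eu=(y-Bs)/\|s\|$, the definition of $\Delta_i$ reads $B_+-J=G_i(E,u,w,g)$, where

$$G_1=E+hw^\top,\qquad G_2=E+hw^\top+wh^\top-(u^\top h)ww^\top .$$

The function $\|G_i\|_{\mathrm F}^2$ is a polynomial in the entries of $E,u,w,g$. It is therefore Lipschitz continuous on the bounded set given by $\|E\|_{\mathrm F},\|u\|,\|g\|\le1$ and $\|w\|\le2$. Hence, for some $L>0$ depending only on $n$,

$$\|G_i(E,u,w,g)\|_{\mathrm F}^2\le\|G_i(E,u,u,0)\|_{\mathrm F}^2+L\beta .$$

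For $w=u$ and $g=0$ we have $h=-Eu$. Thus $G_1(E,u,u,0)=EP$ and, for symmetric $E$, $G_2(E,u,u,0)=PEP$, where $P=I-uu^\top$. Now (2.1) gives (3.1). □

## §4. Superlinear Convergence of Rank-one and Rank-two Secant Methods

We now prove the main result. Its cases $i=1$ and $i=2$ contain Theorems 2 and 4 of [9], respectively.

**Theorem 1.** *Assume* (A), (SC) *and* (AC). *Let $i\in\{1,2\}$, and assume that $J$ is symmetric if $i=2$. Then there are $\varepsilon,\delta>0$ with the following property. If $\|x_0-x_*\|<\varepsilon$ and $\|B_0-J\|_{\mathrm F}<\delta$, with $B_0$ symmetric if $i=2$, then the iteration*

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad B_{k+1}=B_k+\Delta_i(s_k,y_k,v_k,B_k) \tag{4.1}$$

*is well-defined. It either stops at $x_*$ after finitely many steps, or converges to $x_*$ with*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=0 .$$

As all matrix norms are equivalent, $\|B_0-J\|_{\mathrm F}$ may be replaced by any other fixed norm after changing $\delta$. This includes the weighted norms $\|N(B_0-J)M^\top\|_{\mathrm F}$, with $N$ nonsingular, that are used in [9].

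*Proof.* We first normalize the problem. Put

$$\hat x=M^{-\top}(x-x_*),\quad \hat F(\hat x)=MF(x),\quad \hat B=MBM^\top,\quad \hat y=My,\quad \hat v=Mv .$$

Then $\hat s=M^{-\top}s$, $\hat F'(0)=MJM^\top$ and $\Delta_i(\hat s,\hat y,\hat v,\hat B)=M\Delta_i(s,y,v,B)M^\top$. So the new variables again obey (4.1), and symmetry is preserved. By equivalence of norms, the hypotheses and the conclusion are affected only in their constants, and (SC) now holds with the identity matrix. We may therefore assume that $x_*=0$ and $M=I$. With $t=\min\{q,r\}$, there is then a $K>0$ such that, for small $\sigma$,

$$\sin\theta(v,s)\le K\sigma^t,\qquad\|y-Js\|\le K\sigma^t\|s\|. \tag{4.2}$$

Let $\gamma=\|J^{-1}\|$ and $R(x)=F(x)-Jx$, so that $R(x)=o(\|x\|)$ by (A). Take $\rho>0$ so small that $K\rho^t\le\frac12$, that (4.2) holds for $\sigma\le\rho$, and that $x\in\Omega$ and $\gamma\|R(x)\|\le\|x\|/5$ whenever $\|x\|\le\rho$. Define

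$$V(x,B)=\|B-J\|_{\mathrm F}^2+C\|x\|^t,\qquad C=\frac{LK}{1-2^{-t}} .$$

Take $\nu>0$ so small that $V(x,B)\le\nu$ implies $\|x\|\le\rho$ and $\|B-J\|_{\mathrm F}\le\min\{1,1/(5\gamma)\}$.

Consider one step from a pair $(x,B)$ with $x\ne0$ and $V(x,B)\le\nu$, where $B$ is symmetric if $i=2$. Let $E=B-J$. Since $\|J^{-1}E\|\le\frac15$, the matrix $B$ is nonsingular. The equation $Bs=-F(x)$ can be written as $Jx_+=-Es-R(x)$, and so

$$\|x_+\|\le\gamma\|Es\|+\gamma\|R(x)\|. \tag{4.3}$$

This gives $5\|x_+\|\le\|s\|+\|x\|\le\|x_+\|+2\|x\|$, that is,

$$\|x_+\|\le\tfrac12\|x\|. \tag{4.4}$$

In particular, $0<\|s\|\le2\|x\|$ and $\sigma=\|x\|$. By (4.2), Lemma 1 applies with $\beta=K\|x\|^t$. By (4.4) and the choice of $C$, we have $C\|x_+\|^t\le C\|x\|^t-LK\|x\|^t$. Adding this to (3.1) yields

$$V(x_+,B_+)\le V(x,B)-\frac{\|Es\|^2}{\|s\|^2}. \tag{4.5}$$

Thus $V(x_+,B_+)\le\nu$, and $B_+$ is again symmetric if $i=2$.

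Now choose $\varepsilon$ and $\delta$ so that $V(x_0,B_0)\le\nu$. The step just described can be repeated as long as $x_k\ne0$. Suppose that it is repeated forever, and put $E_k=B_k-J$. Then $x_k\to0$ by (4.4). Since $V\ge0$, (4.5) gives

$$\sum_{k=0}^\infty\frac{\|E_ks_k\|^2}{\|s_k\|^2}\le\nu. \tag{4.6}$$

Finally, (4.3) and $\|s_k\|\le2\|x_k\|$ show that

$$\frac{\|x_{k+1}\|}{\|x_k\|}\le2\gamma\frac{\|E_ks_k\|}{\|s_k\|}+\gamma\frac{\|R(x_k)\|}{\|x_k\|}\longrightarrow0. \tag{4.7}$$

□

**Remark 2.** The same inequalities give a rate. Suppose in addition that

$$F(x)-J(x-x_*)=O(\|x-x_*\|^{1+p})\quad\text{for some }p>0,$$

as is the case under the hypotheses of [9]. In the normalized variables, the last term of (4.7) is then $O(2^{-pk})$ by (4.4). Together with (4.6), this shows that the ratios $\lambda_k=\|x_{k+1}\|/\|x_k\|$ satisfy $\sum_k\lambda_k^2\le c_0$ for some constant $c_0$. The inequality of arithmetic and geometric means gives $\lambda_0\cdots\lambda_{k-1}\le(c_0/k)^{k/2}$. In the original variables we obtain, for every iterate with $k\ge1$,

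$$\|x_k-x_*\|\le(c/k)^{k/2}\|x_0-x_*\|,\qquad c=c_0\|M\|^2\|M^{-1}\|^2 .$$

Rates of this form, and this way of deriving them, are known for particular updates [1, 6, 7].

## §5. Concluding Remarks

Both convergence theorems of [9] follow from one inequality for the matrices, (3.1), and one for the points, (4.3). The angle condition enters only through $\|w-u\|=\tan\theta$, and the two updates differ only in producing $EP$ or $PEP$ for ideal data. We have not computed the constant $L$, since the theorem does not require its value. For numerical estimates of the region of convergence of particular methods we refer to [6, 7].
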